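# Universally Consistent Random Forests via Landmark Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random forests in which every node draws two oppositely labeled training points and sends each example to the nearer one. Haghiri, Garreau and von Luxburg proved consistency for a simplified model of these forests. They left open sample-dependent trees, supervised splits, and forests of inconsistent trees. We resolve all three cases. In every finite-dimensional normed space, their trees are universally consistent if the leaf size grows sublinearly. So are subsampled forests of their fully grown unsupervised trees. Their fully grown supervised forest, however, can be inconsistent in Euclidean space, and all these variants can fail in Hilbert space. We then show that both failures disappear if the two landmarks are deleted once they have been used. The resulting subsampled forest of fully grown, label-dependent trees is universally consistent in every separable metric space. For Lipschitz problems on $[0,1]^d$, $d\ge2$, it attains the minimax rate up to logarithmic factors.

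## 1 Introduction

Time series, graphs and human judgments often come without coordinates, and a learner can only ask which of two objects is closer to a third. Landmarking methods [1, 2, 3] turn such information into classifiers. Kar and Jain [3], building on [2], draw random pairs $(x^+,x^-)$ of oppositely labeled landmarks. They compare each point with both members of a pair through an antisymmetric transfer function. Their guarantees assume that the similarity measure is *good* for the task.

The same pairs, with the sign as transfer function, can serve as the nodes of a tree. This gives the comparison-based random forests of Haghiri, Garreau and von Luxburg [4], and it is also the splitting rule underlying Proximity Forest [5]. The only consistency theorem we know for these forests is that of [4]. It requires a density on $[0,1]^d$ bounded away from zero and infinity, landmarks drawn independently of the sample and of the labels, and truncation at logarithmic depth. Section 5 of [4] asks for an analysis of sample-dependent trees, of supervised splits, and of forests that are consistent although their trees are not.

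Existing forest theory follows three routes, none of which answers these questions. The first keeps the labels that vote away from the choice of splits [6, 7, 8, 9]. The second allows the same labels to do both, but assumes a model such as additivity [10]. Indeed, Breiman's forest is not universally consistent [6]. The third obtains rates by controlling the shape of the cells of a purely random partition [11, 12]. General metric spaces are harder still, since even the $k$-nearest neighbor rule fails there [13]. Universal consistency in that setting was obtained with prototype rules [14, 15].

Our starting point is that the landmark pairs of [3] need no goodness assumption if they are redrawn inside every cell. A martingale argument shows that the cells then capture the regression function in the limit. Next, if each training point serves as a landmark at most once, the vote of a fully grown tree is the outcome of a race between two birth processes. Antisymmetry makes this race fair when the classes are balanced, and the local majority gains a definite advantage when they are not. This yields universal consistency (Theorem 3) and a nearly minimax rate (Theorem 6). To our knowledge, no forest of fully grown trees that splits and votes with the same labels was known to be universally consistent, even in $\mathbb R^d$.

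Finally, we analyze the trees of [4], which keep their landmarks. Theorem 9 answers the three questions positively in finite dimension. Theorems 12 and 13 show that these answers extend neither to Hilbert space nor to fully grown supervised trees.

## 2 Methodology

Let $\mathcal X$ be a complete separable metric space. Let $\rho:\mathcal X^2\to\mathbb R$ be continuous, with $\rho(x,x)<\rho(x,z)$ whenever $z\ne x$. We need neither symmetry nor the triangle inequality for $\rho$. When $\rho$ is the metric, completeness is no restriction, since we may pass to the completion.

Examples are i.i.d. copies of $(X,Y)\in\mathcal X\times\{\pm1\}$. Let $\mu$ be the law of $X$, and put
$$\mu^\pm(U)=\Pr[X\in U,\,Y=\pm1],\qquad m(x)=\mathbb E[Y\mid X=x].$$
A *landmark pair* $(a,b)$ sends $x$ to the side of $a$ if $\rho(x,a)\le\rho(x,b)$, and to the side of $b$ otherwise.

Call an ordered pair of examples *eligible* if their positions differ and, in the supervised mode, their labels differ too. The first algorithm below is the tree of [4] (see Appendix A). The second is our variant.

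**Algorithm 1** KEEP, with leaf size $k$
1. If the node has at most $k$ examples or no eligible pair, output its mean label.
2. Otherwise split it by a uniformly random eligible pair.
3. Recurse on both sides. Each landmark stays on its own side.

**Algorithm 2** RETIRE
1. If the node is empty, output $0$. If it has only one label, output that label.
2. Otherwise split it by a uniformly random positive example and a uniformly random negative example.
3. Delete these two examples and recurse on both sides.

A *forest* $F$ averages $M$ trees, grown on independent uniformly random $s$-subsets of the $n$ training examples, and predicts by the sign of this average. The parameters $k,s,M$ may depend on $n$. The expected excess risk over the Bayes rule satisfies
$$\mathcal R(F)\le\mathbb E\big[|m(X)|\,\mathbf 1\{F(X)m(X)\le0\}\big]\le\mathbb E|F(X)-m(X)|.\tag{1}$$
*Universal consistency* means that $\mathcal R(F)\to0$ for every distribution.

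Let $g_s(x)$ be the expected output at $x$ of a tree grown on $s$ examples. The conditional mean of $F(x)$ given the data is a U-statistic of order $s$ with kernel in $[-1,1]$. Hoeffding's variance bound [16] therefore gives
$$\mathbb E\,(F(x)-g_s(x))^2\le s/n+1/M.\tag{2}$$

We first study trees whose landmarks come from the distribution itself.

**Definition 1** (Ideal Tree). *An ideal tree is a random recursive partition of $\mathcal X$, independent of $(X,Y)$, of the following kind. Given the preceding levels, each cell $C$ of positive mass is either split by a pair with law $\pi_C$, or left whole, in which case $\pi_C=0$. For all disjoint Borel sets $U,V$,*
$$\pi_C(U\times V)\ge\mu^+(C\cap U)\,\mu^-(C\cap V)/\mu(C)^2 .$$

Write $C_t(x)$ for the cell of $x$ at depth $t$, and $m_t(x)$ for the $\mu$-average of $m$ over that cell.

**Theorem 2.** *In every ideal tree, $m_t(X)\to m(X)$ almost surely.*

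*Proof.* Let $\mathcal F_t$ be generated by the first $t$ levels of splits and the cell $C_t(X)$. Then $m_t(X)=\mathbb E[Y\mid\mathcal F_t]$ converges to
$$m_\infty=\mathbb E[Y\mid\mathcal F_\infty]=\mathbb E[m(X)\mid\mathcal F_\infty].$$

Fix a countable base of open sets. Call two disjoint basic sets $U,V$ *separated* if every pair in $U\times V$ sends all of $U$ to one side and all of $V$ to the other. By the assumptions on $\rho$, such products $U\times V$ cover the complement of the diagonal.

For separated $U,V$, put
$$Z_t=\Pr[X\in U,Y=1\mid\mathcal F_t]\cdot\Pr[X\in V,Y=-1\mid\mathcal F_t].$$
With conditional probability at least $Z_t$, the next pair lies in $U\times V$, and then $Z_{t+1}=0$. The value zero is absorbing because the cells are nested. So the events $\{Z_t>0=Z_{t+1}\}$ are disjoint, and $\sum_t\mathbb EZ_t\le1$. Hence $Z_t\to0$ almost surely.

Let $\nu^\pm$ be the two label components of the conditional law of $(X,Y)$ given $\mathcal F_\infty$. By martingale convergence, $\nu^+(U)\nu^-(V)=0$ for all separated $U,V$. Thus $\nu^+\otimes\nu^-$ is carried by the diagonal, which leaves two cases. If one component vanishes, then $m_\infty=\pm1$, and $|m|\le1$ forces $m(X)=m_\infty$. Otherwise both components sit at a single point, which is $X$, and again $m(X)=m_\infty$. □

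### 2.1 Learning with fully grown trees

**Theorem 3.** *If $s\to\infty$, $s/n\to0$ and $M\to\infty$, then the RETIRE forest is universally consistent.*

We prove this in two parts. We first identify the law of one tree's vote, and then show that it leans toward the Bayes label.

In Sections 2.1 and 2.2, the ideal tree has $\pi_C=\mu^+(\cdot\mid C)\otimes\mu^-(\cdot\mid C)$, where a factor of zero mass is replaced by $\mu(\cdot\mid C)$. Along the path of $x$, put
$$w_t=\mu(C_t),\qquad u_t=\mu^+(C_t)=\tfrac12(1+m_t)w_t,\qquad v_t=\mu^-(C_t)=\tfrac12(1-m_t)w_t.$$
For almost every $x$, we have almost surely that all $w_t>0$ and $m_t\to m(x)$. We consider only such $x$.

Let $E_j,E'_j$ be independent standard exponentials. For a sequence of rates $r$, define
$$\Lambda_t(r)=\sum_{j=0}^tE_j/r_j,\qquad D_r(y)=\#\{t\ge0:\Lambda_t(r)\le y\}.$$
Define $\Lambda'$ and $D'$ in the same way from the $E'_j$. The next lemma is in the spirit of Rubin's exponential embedding of urn processes [17].

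**Lemma 4.** *Fix $x$. We can realize on one probability space the ideal path of $x$, exponentials $E_j,E_j'$ independent of that path, the arrival times $\Gamma_s$ of a unit-rate Poisson process, and RETIRE trees $T_s$ on $s$ i.i.d. examples, so that for every $s$*
$$T_s(x)=\operatorname{sgn}\big(D_u(\Gamma_s)-D'_v(\Gamma_s)\big).\tag{3}$$

*Proof.* Let i.i.d. examples arrive at the times $\Gamma_1,\Gamma_2,\dots$. At every node, use the earliest remaining example of each label. On the first $s$ examples this has the law of RETIRE. Indeed, their order is uniformly random, and after removing the first example of each label, the order of the others within each label is still uniform.

Now run this rule on the entire stream. Let $A_t$ be the arrival time of the positive landmark of $C_t$, with $A_{-1}=0$. Every positive example in $C_t$ that arrived by time $A_{t-1}$ has been deleted at an ancestor, and no later one has. So $A_t$ is the first positive arrival in $C_t$ after $A_{t-1}$. The same holds for the negative arrival times $A'_t$.

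The positive and negative streams are independent marked Poisson processes. The cell $C_t$ is determined by their histories up to $A_{t-1}$ and $A'_{t-1}$ respectively. By induction and the strong Markov property, the next pair has law $\pi_{C_t}$. The two waiting times are exponential with rates $u_t$ and $v_t$, independently of each other and of the pair. If a rate is zero, the waiting time is infinite, and we draw the missing landmark and exponential separately. Thus $A_t=\Lambda_t(u)$ and $A'_t=\Lambda'_t(v)$.

Among the first $s$ examples, node $t$ holds a positive one exactly when $A_t\le\Gamma_s$, and a negative one exactly when $A'_t\le\Gamma_s$. The tree outputs the label that lasts longer, or $0$ if both run out together. This is (3). □

**Lemma 5.** *Fix $1\ge w_0\ge w_1\ge\dots>0$, $y>0$ and $\gamma\in(0,1)$. Let $t^*$ be the first $t$ with $\sum_{j\le t}1/w_j>y$. Then*
$$\psi:=\mathbb E\operatorname{sgn}\big(D_w((1+\gamma)y)-D'_w((1-\gamma)y)\big)\ge0 .$$
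*If $yw_{t^*}\ge\delta>0$, then $\psi\ge c(\gamma,\delta)>0$.*

*Proof.* Write $D_\pm=D_w((1\pm\gamma)y)$, and define $D'_\pm$ similarly. By antisymmetry of the sign,
$$2\psi=\mathbb E\big[\operatorname{sgn}(D_+-D'_-)-\operatorname{sgn}(D_--D'_+)\big].$$
The integrand is nonnegative, and it equals $2$ when $D_-,D'_-\le t^*<D_+,D'_+$. Hence
$$\psi\ge\Pr\big[|\Lambda_{t^*}(w)-y|<\gamma y\big]^2.$$

We divide $\Lambda_{t^*}(w)$ into three independent parts. Put $\theta=\gamma^2/32$.

1. The terms with $j<t^*$ and $1/w_j\le\theta y$ have total variance at most $\theta y^2$. Their sum is within $\gamma y/4$ of its mean with probability at least $1/2$.
2. There are at most $1/\theta$ other terms with $j<t^*$. With probability bounded below in terms of $\gamma$, they all have $|E_j-1|\le\gamma/4$. Their sum is then within $\gamma y/4$ of its mean.
3. Let $z=y-\sum_{j<t^*}1/w_j$, so that $0\le z<1/w_{t^*}$. The last term lies in $[z,z+\gamma y/4]$ with probability at least $e^{-1}(1-e^{-\gamma\delta/4})$.

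When all three events occur, $|\Lambda_{t^*}(w)-y|\le3\gamma y/4$. □

*Proof (of Theorem 3).* Fix $\gamma\in(0,1/3)$ and $\delta>0$, and put $y=s/2$. Suppose $m(x)>3\gamma$. By Theorem 2, $m_t\ge2\gamma$ eventually, and in particular all $u_t$ are positive. So there is an almost surely finite $Q$ such that, for all $t$,
$$\Lambda_t(u)\le Q+\frac{2\Lambda_t(w)}{1+2\gamma},\qquad \Lambda'_t(v)\ge\frac{2\Lambda'_t(w)}{1-2\gamma}-Q .$$
Since $\Gamma_s/s\to1$, equation (3) shows that almost surely, for all large $s$,
$$T_s(x)\ge\operatorname{sgn}\big(D_w((1+\gamma)y)-D'_w((1-\gamma)y)\big).$$
Apply Lemma 5 conditionally on the path. We obtain
$$g_s(x)\ge c(\gamma,\delta)(1-b_s(x))-o(1),\qquad b_s(x)=\Pr[w_{t^*}<\delta/y],$$
where the $o(1)$ term is pointwise in $x$.

To bound $b_s$, fix the ideal tree. Consider the nodes whose sum of reciprocal masses along the path from the root is at most $y$. They form a rooted subtree, possibly empty, of size
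$$\int\sum_{t<t^*(x)}\frac{1}{w_t(x)}\,d\mu(x)\le y .$$
So $C_{t^*}(x)$ is one of at most $y+1$ nodes. Those of mass below $\delta/y$ have total mass at most $2\delta$ once $y\ge1$. Hence $\mathbb Eb_s(X)\le2\delta$, and $\mu\{b_s>1/2\}\le4\delta$.

It follows that $g_s\ge c(\gamma,\delta)/4$ on $\{m>3\gamma\}$, outside a set of mass $4\delta+o(1)$. The argument on $\{m<-3\gamma\}$ is symmetric. By (1), (2) and Chebyshev's inequality, $\limsup\mathcal R(F)\le3\gamma+8\delta$. Both parameters are arbitrary. □

### 2.2 Obtaining a rate of convergence

**Theorem 6.** *Let $\mathcal X=[0,1]^d$ with $d\ge2$ and the Euclidean distance. Suppose $\mu$ has a density with values in $[1/\kappa,\kappa]$ and $m$ is $L$-Lipschitz. Then for $2\le s\le n$, the RETIRE forest satisfies*
$$\mathcal R(F)\lesssim(\log s)^{d+3}\big(s^{-1/d}+\sqrt{s/n}+M^{-1/2}\big).$$
*In particular, $s\asymp n^{d/(d+2)}$ and $M\ge n/s$ give $\mathcal R(F)\lesssim(\log n)^{d+3}\,n^{-1/(d+2)}$.*

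Constants in this subsection depend only on $d,\kappa,L$. The minimax rate for this class is $n^{-1/(d+2)}$ [18].

We first show that landmark pairs tend to cut a cell across its long directions. We use John's ellipsoid theorem and the intrinsic volumes $V_j$ [19]. These are monotone, homogeneous of degree $j$, and satisfy $V_j(K)+V_j(K')=V_j(K\cup K')+V_j(K\cap K')$ for convex bodies with convex union. Moreover $V_0=1$, $V_d$ is the volume, and $V_1\ge\operatorname{diam}$. We identify cells with their closures.

**Lemma 7.** *The ideal tree has the following properties.*

1. *Given a cell, its smaller child receives less than a fraction $\theta$ of its mass with probability $\lesssim\theta^{1/d}$.*
2. *For $\tau\in(0,1]$, summing over all nodes gives $\mathbb E\sum_C\operatorname{diam}(C)\min(\mu(C),\tau)\lesssim\tau^{1/d}$.*

*Proof.* By John's theorem, a translate of $C$ lies between $A\mathbb B$ and $dA\mathbb B$, where $\mathbb B$ is the unit ball and $A$ is symmetric positive definite. The top eigenvalue of $A$ is $\lambda\asymp\operatorname{diam}C$. Write $a-b=Az$, so that $|z|\le2d$, and let $z_1$ be the coordinate of $z$ along a top eigenvector.

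The landmark of the heavier class has density at most $2\kappa^2/\operatorname{vol}C$ and is independent of the other landmark. Hence $z$, and therefore $z_1$, has density $\lesssim1$.

For $\xi<|a-b|/(2\operatorname{diam}C)$, the side of $a$ contains $a+\xi(C-a)$, and likewise for $b$. Since $|a-b|\ge\lambda|z_1|$, each child receives a fraction $\gtrsim|z_1|^d$ of the mass. This proves the first claim.

Let $W$ be the width of $C$ in the direction $a-b$. Using $|Az|^2\le|z||A^2z|$, we get
$$W\ge\frac{2|A^2z|}{|Az|}\ge2\sqrt{\frac{|A^2z|}{|z|}}\gtrsim\lambda|z_1|^{1/2}.$$
So $\mathbb E[1/W\mid C]\lesssim1/\lambda$.

Let $H$ be the bisector of $a$ and $b$, and let $1\le j<d$. By John's theorem, $V_j(C\cap H)$ is comparable to the largest volume of a $j$-simplex in $C\cap H$. Join such a simplex to a point of $C$ at distance at least $W/2$ from $H$. This shows $V_{j+1}(C)\gtrsim W\,V_j(C\cap H)$. As $V_{j+1}(C)\lesssim\lambda^{j+1}$, we obtain
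$$\mathbb E[V_j(C\cap H)\mid C]\lesssim V_{j+1}(C)^{j/(j+1)}.\tag{4}$$

Let $S_j(i)$ be the expected sum of $V_j$ over the nodes with mass in $(2^{-i-1},2^{-i}]$. These nodes form chains whose top cells have disjoint interiors. By the first claim, each chain has bounded expected length given its top. Hence $S_0(i)\lesssim2^i$ and $S_d(i)\lesssim1$.

The tops belong to the partition obtained by splitting every node of mass above $2^{-i}$. Each such split adds $V_j(C\cap H)$ to the total of $V_j$ over the partition. So (4) and Hölder's inequality give
$$S_j(i)\lesssim1+\sum_{i'<i}S_{j+1}(i')^{j/(j+1)}S_0(i')^{1/(j+1)} .$$
Downward induction on $j$ yields $S_j(i)\lesssim2^{i(1-j/d)}$. The sum in the second claim is therefore
$$\lesssim\sum_i2^{i(1-1/d)}\min(2^{-i},\tau)\lesssim\tau^{1/d}.\qquad\square$$

**Lemma 8.** *Let $r_j>0$ and $\tilde r_j,\epsilon_j\ge0$ satisfy $r_j\ge(1-\epsilon_j)\tilde r_j$. Then*
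$$\Pr[\Lambda_t(\tilde r)\le s]-\Pr[\Lambda_t(r)\le s]\le\sum_{j\le t}\epsilon_j\,r_t/r_j .$$

*Proof.* We may assume $\tilde r\ge r$. Replace $r_j$ by $\tilde r_j$ for $j=0,\dots,t$ in turn. For $j<t$, the sum decreases by an amount with mean at most $\epsilon_j/r_j$. The independent summand $E_t/r_t$ has density at most $r_t$, so the probability grows by at most $\epsilon_jr_t/r_j$. For $j=t$, the two exponential laws are within $1-r_t/\tilde r_t\le\epsilon_t$ in total variation. □

*Proof (of Theorem 6).* We may assume $s$ is large. By Lemma 7.1, each split has conditional probability at least $1/2$ of shrinking the mass by a fixed factor. Chernoff bounds then provide $t_0\asymp\log s$, $\tau\asymp(\log s)/s$ and $\gamma\asymp\sqrt\tau\le1/2$ such that each of the following has probability at most $1/s$:
$$w_{t_0}>s^{-2},\qquad\sum_{j<t_0}E_j>\tau s,\qquad|\Gamma_s/s-1|>\gamma .$$
For large $s$ we also have $\gamma\le1/2$. Fix $x$ with $\epsilon=m(x)>0$, the other sign being symmetric. Put $y=s/2$.

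*(Part I) A race with constant class proportions.* Conditionally on the path, let
$$\phi=\mathbb E\operatorname{sgn}\big(D_w((1+\epsilon)y)-D'_w(y)\big),\qquad p_t=\Pr[D_w(y)=t].$$
With equal times the expected sign is zero, and the extra time breaks some ties in favor of the first process. By memorylessness,
$$\phi\ge\sum_tp_t^2\,(1-e^{-\epsilon yw_t}).$$

Let $t_1$ be the first $t$ with $w_t\le1/s$. Then $\sum_{t>t_1}p_t\le yw_{t_1}\le1/2$, so $\sum_{t\le t_1}p_t^2\ge1/(4t_1+4)$. By Lemma 7.1 and a union bound, with probability at least $1/2$ we have $t_1\le t_0$ and each of the first $t_0$ splits retains a fraction $\gtrsim t_0^{-d}$ of the mass. In that case $w_t\gtrsim t_0^{-d}/s$ for all $t\le t_1$. Hence
$$\mathbb E\phi\gtrsim\epsilon\,t_0^{-d-1}.\tag{5}$$

*(Part II) Comparison with the true race.* Put $\delta_j=L\operatorname{diam}C_j$, so that $|m_j-\epsilon|\le\delta_j$, and let
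$$\Delta=\sum_{j\ge0}\delta_j\min(1,\tau/w_{j+1}).$$
Lemma 8 applies, with $\epsilon_j=\gamma+\delta_j$, to both choices
$$(r,\tilde r)=\big((1-\gamma)u,\ (1+\epsilon)w/2\big)\quad\text{and}\quad(r,\tilde r)=\big(w/2,\ (1+\gamma)v\big).$$
In both, $r$ is positive and nonincreasing, $\tilde r\le2w$, and $r_j\ge w_j/8$ whenever $\delta_j\le1/2$.

Condition on a path with $w_{t_0}\le s^{-2}$. We claim that for all $t$,
$$\Pr[D_{\tilde r}(s)>t]-\Pr[D_r(s)>t]\lesssim t_0(\gamma+\Delta).\tag{6}$$
If $t\ge t_0$, the first probability is at most $s\tilde r_t\le2/s$. If $t<t_0$ and $r_t\ge\tau$, the second is at least $1-1/s$. Otherwise Lemma 8 bounds the difference by
$$t_0\gamma+\sum_{j<t_0}\delta_j\min(1,\tau/r_j).$$
The terms with $\delta_j\le1/2$ sum to at most $8\Delta$. If there are others, let $J$ be the last of their indices. Either $r_{J+1}\ge w_{J+1}/8$, or $J+1=t_0$ and $w_{J+1}\le\tau$. In both cases, for $j\le J$,
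$$\min(1,\tau/r_j)\le8\min(1,\tau/w_{J+1})\le16\Delta.$$
Since $\delta_j\le L\sqrt d$, this proves (6).

Outside an event of probability $1/s$, equation (3) gives
$$T_s(x)\ge\operatorname{sgn}\big(D_{(1-\gamma)u}(s)-D'_{(1+\gamma)v}(s)\big).$$
This sign is bounded and monotone in each of its two arguments, which are independent given the path. Replacing them one at a time by means of (6), and then using (5), we get
$$g_s(x)\ge c\,m(x)\,t_0^{-d-1}-e(x),\qquad 0\le e(x)\lesssim t_0(\gamma+\mathbb E\Delta),$$
for a constant $c>0$. For each tree,
$$\int\Delta\,d\mu\le2L\sum_C\operatorname{diam}(C)\min(\mu(C),\tau).$$
So Lemma 7.2 gives $\mathbb Ee(X)\lesssim t_0\tau^{1/d}\lesssim(\log s)^2s^{-1/d}$.

Finally, $F(x)m(x)\le0$ implies $|m(x)|\lesssim t_0^{d+1}\big(e(x)+|F(x)-g_s(x)|\big)$. Now apply (1) and (2). □

### 2.3 Working with retained landmarks

Lemma 4 does not apply to KEEP, because an old landmark can be drawn again and can vote. In finite dimension we show instead that few examples ever become landmarks.

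**Theorem 9.** *Let $\rho$ be the distance of a $d$-dimensional normed space. The KEEP forest is universally consistent in each of the following cases.*

1. *The splits are supervised or unsupervised, $k\to\infty$ and $k/s\to0$. This includes a single tree grown on the whole sample.*
2. *The splits are unsupervised, $k=1$, $s\to\infty$, $s/n\to0$ and $M\to\infty$.*

*In case 2, if $\mu$ has no atoms, the error of each tree tends to $\frac12\mathbb E[1-m(X)^2]$. The trees are then inconsistent unless $|m(X)|\in\{0,1\}$ almost surely.*

We need two lemmas. The first uses a covering by cones, as in Stone's theorem [20].

**Lemma 10.** *On any $N$ examples, the expected number of splits made by KEEP is $O_d(N\log(2k)/k)$.*

*Proof.* Draw two independent uniform eligible pairs in a node. We first show that, with probability at least some $c_d>0$, the first pair separates the members of the second.

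Color the distinct positions red or blue at random. Let $A$ consist of the red examples and $B$ of the blue ones. In the supervised mode, keep only positive examples in $A$ and negative examples in $B$. For some coloring, $A\times B$ makes up at least $1/8$ of the eligible pairs. Fix such a coloring.

Let $r$ be the least radius of a closed ball containing at least half of $A$ or at least half of $B$. By symmetry, suppose it is $B$. That ball is covered by $17^d$ balls of radius $r/8$. One of them, whose center we take as the origin, contains a subset $B_0$ with $|B_0|\ge|B|/(2\cdot17^d)$.

At least half of $A$ has norm greater than $r/2$. This follows from the minimality of $r$ if $r>0$, and from the coloring if $r=0$. Partition the unit sphere into at most $9^d$ sets of diameter at most $1/2$. We obtain a subset $A_0$, with $|A_0|\ge|A|/(2\cdot9^d)$, whose norms exceed $r/2$ and whose directions lie in one part.

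For $a,a'\in A_0$ with $\|a'\|\ge\|a\|$, and $b,b'\in B_0$, we have
$$\|a'-a\|\le\|a'\|-\tfrac12\|a\|<\|a'\|-\tfrac r8\le\|a'-b\|,$$
$$\|b'-b\|\le\tfrac r4<\|a\|-\tfrac r8\le\|b'-a\|.$$
So $(a,b)$ separates $a'$ from $b'$, which proves the claim. Each level therefore multiplies the expected number of eligible pairs below a node by at most $1-c_d$.

The nodes with sizes in $(h,2h]$ form at most $N/h$ chains. Given the top of a chain, a split occurs $\ell$ levels below it with probability at most $4h^2(1-c_d)^\ell$. So each chain has $O_d(\log 2h)$ splits in expectation. Summing over $h=k,2k,4k,\dots$ completes the proof. □

**Lemma 11.** *Grow KEEP on $N$ i.i.d. examples with $k=o(N)$. On each leaf, let $f$ be the median of the values $m(X_i)$ in that leaf. Then*
$$\eta_N:=\mathbb E\,\frac1N\sum_i|m(X_i)-f(X_i)|\to0.$$

*Proof.* We can generate the tree by proposing i.i.d. uniform ordered pairs of training examples. A proposal splits a current leaf if it is eligible, both members lie in that leaf, and the leaf has more than $k$ examples.

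Run the same process with fresh i.i.d. examples and no size condition. This generates an ideal tree in which $\pi_C$ is the law of an eligible pair conditioned to lie in $C$, or zero if such pairs have probability zero. Let $f_R$ be the cell average of $m$ after $R$ proposals. Every finite depth is completed after finitely many proposals, and refinement can only decrease the $L^2$ error of cell averages. So Theorem 2 gives $\mathbb E|f_R(X)-m(X)|\to0$ as $R\to\infty$.

Now fix $R$. With probability tending to one, the first $R$ proposals from the sample use $2R$ distinct examples. These examples are then i.i.d. and independent of the rest of the sample. Every cell that the ideal process splits with them has positive mass, so it holds more than $k$ examples with probability tending to one.

In that case the two processes agree for $R$ steps, and $f_R$ is constant on the final leaves. Medians minimize absolute deviation, so $\limsup_N\eta_N\le\mathbb E|f_R(X)-m(X)|$. Let $R\to\infty$. □

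*Proof (of Theorem 9).* We use a leave-one-out argument of the kind familiar from support vector machines. Let example $0$ be the test example. Give the ordered pairs in $\{0,\dots,s\}$ i.i.d. continuous priorities, and split each node by its eligible pair of least priority. This produces the law of KEEP, because the priorities within a child remain exchangeable.

Let $T$ be the tree on $\{1,\dots,s\}$ with leaf size $k$. Let $T'$ be the tree on $\{0,\dots,s\}$ with a leaf size $k'>k$, and let $S$ be its number of splits. Let $I$ be the leaf of example $0$ in $T'$, and let $G$ be the event that example $0$ is never a landmark of $T'$. By exchangeability,
$$\Pr[G^c]\le\frac{2\,\mathbb ES}{s+1},\qquad\mathbb E\frac1{|I|}=\frac{\mathbb ES+1}{s+1}.\tag{7}$$
On $G$, every split on the path of $X_0$ in $T'$ is also made by $T$.

*Case 1.* Take $k'=k+1$. On $G$, the leaf of $X_0$ in $T$ is exactly $I\setminus\{0\}$, so $|T(X_0)-T'(X_0)|\le2/|I|$. By (7) and Lemma 10,
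$$\mathbb E(T(X_0)-Y_0)^2\le\mathbb E(T'(X_0)-Y_0)^2+o(1).$$
By exchangeability, the expectation on the right is the expected training error of $T'$. Leaf means have smaller squared training error than $f$, so this is at most $\mathbb E(m(X)-Y)^2+4\eta_{s+1}$. Hence $\mathbb E(T(X)-m(X))^2\to0$. Jensen's inequality extends this to the forest, and (1) applies.

*Case 2.* Fix $k'$. All examples in the leaf of $X_0$ in $T$ share one position $Z$. On $G$, this is the position of a member of $I\setminus\{0\}$. If $|I|>k'$, all members of $I$ coincide, and $Z=X_0$. Otherwise
$$|m(Z)-m(X_0)|\le\sum_{i\in I}|m(X_i)-f(X_i)|,$$
where $f$ belongs to $T'$. Exchangeability, (7) and Lemma 10 now give
$$\mathbb E|m(Z)-m(X_0)|\le O_d(\log(2k')/k')+k'\eta_{s+1}.$$
Letting $s\to\infty$ and then $k'\to\infty$ shows that the left side tends to zero.

The splits ignore the labels, so $g_s(X_0)=\mathbb E[m(Z)\mid X_0]$. Consistency follows from (1) and (2). If $\mu$ has no atoms, the leaves are singletons, and the error of a tree is $\frac12\mathbb E[1-m(X_0)m(Z)]$. This has the stated limit. □

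## 3 Negative results

In this section we show that Theorem 9 cannot be extended in either of the two natural directions. Theorem 3 applies to both distributions constructed below.

### 3.1 Hilbert space

The first construction uses rare points that are close to everything, as do the known counterexamples for nearest neighbors [13].

**Theorem 12.** *Let $s\to\infty$, $k/s\to0$ and $\epsilon\in(0,1)$. There is a compactly supported distribution on $\ell^2$ with Bayes risk zero on which the KEEP forest, in either mode and for any $M$, has $\limsup\mathcal R(F)\ge1-\epsilon$.*

*Proof.* Let the letters $\xi_1,\xi_2,\dots$ be independent. The letter $\xi_j$ is $0$ with probability $\epsilon2^{-j}$, and is otherwise uniform on $\{1,\dots,J_j\}$. Put $X=\sum_j2^{-j}e_{j,\xi_j}$, where $e_{j,0}=0$ and the other vectors are orthonormal. Let $Y=1$ exactly when no letter is zero. Then $Y$ is a function of $X$, and $\Pr[Y=1]\ge1-\epsilon$.

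Suppose $J_1,\dots,J_{j-1}$ are chosen, and call the first $j-1$ letters the *prefix*. For some $c_j\in(0,1/2]$ that does not depend on later choices, every prefix occurs together with a negative label with probability at least $2c_j$. Choose $n_j>n_{j-1}$ so that the corresponding $s$ exceeds all earlier ones and $k/s\le c_j^2/j$. We also require that, with probability at least $1-1/j$, a sample of size $s$ has at least $c_js$ negative examples with each prefix. Set $J_j=2^j(s+1)^2$.

Take $n=n_j$. With probability at least $1-2^{-j}$, no two among a tree's $s$ examples and the test point $x$ share a nonzero letter at a place $i\ge j$. Their components beyond the prefix are then pairwise orthogonal. Assume both events, and let $x$ be positive.

Call the negative examples with the prefix of $x$ *guards*. They have two properties.

1. A guard that is not one of the current landmarks has the same inner products with them as $x$. So it goes to the same side as $x$.
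2. Every guard is strictly closer to $x$ than every non-guard. Indeed, a positive example with the same prefix has larger norm. An example with another prefix is at squared distance at least $4^{1-j}$, whereas guards are within $2\sum_{i\ge j}4^{-i}<4^{1-j}$.

In the supervised mode, two guards never form a pair. So all of them, more than $k$ in number, reach the leaf of $x$. That leaf has no eligible pair and outputs $-1$.

In the unsupervised mode, the node of $x$ loses a guard only when both landmarks are guards, and then it loses exactly one. While there are $i$ guards, a given non-guard survives until the next such loss with probability at most $\binom i2/\binom{i+1}2=(i-1)/(i+1)$. Let $B$ be the number of non-guards left when the number of guards first equals $k+1$. The product telescopes, so
$$\mathbb EB\le s\,\frac{(k+1)(k+2)}{(c_js)^2}\le\frac{6k}{j} .$$
The parent of the leaf has more than $k$ examples. So the leaf has at least $k-B$ guards and at most $B$ other examples. Its output is at most $-1+2B/k$.

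In both modes, $\mathbb E[F(X)\mid Y=1]\to-1$ along $n_j$. Markov's inequality, applied to $F+1$, completes the proof. □

### 3.2 Fully grown supervised trees

A landmark pair represents both classes equally, however rare one of them is. The next construction exploits this twice. One round of selection removes the advantage of the majority, and a second round reverses it.

**Theorem 13.** *There is a dimension $D$ with the following property. For every sequence $s\to\infty$, there is a compactly supported distribution on Euclidean $\mathbb R^D$, with $Y$ independent of $X$ and $\Pr[Y=1]=0.9$, on which the supervised KEEP forest with $k=1$ is inconsistent for any $M$.*

*Proof.* We generate the tree by giving each oppositely labeled pair an independent standard exponential clock. When its clock rings, a pair splits its node if its members are still together.

*(Part I) A finite configuration.* Take integers $r,g,\sigma,\varphi,1/\beta$, each sufficiently large in terms of the preceding ones. The alphabet $\mathcal A$ consists of a letter $q$, a set $\mathsf S$ of $\sigma/\beta$ letters, a set $\mathsf F$ of $\varphi/\beta$ letters, and $r$ groups of $g/\beta$ letters each. Write $\mathsf G$ for the union of the groups. Score the pairs of distinct letters as follows.

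| Pair | Score |
|---|---|
| $\mathsf G,\mathsf S$ | 1 |
| different groups | 2 |
| $\mathsf G,\mathsf F$ | 3 |
| same group | 4 |
| $\mathsf S,\mathsf S$ | 5 |
| $\mathsf S,\mathsf F$ | 6 |
| $\mathsf F,\mathsf F$ | 7 |
| $q$ with $\mathsf G$, $\mathsf S$, $\mathsf F$ | 1, 2, 3 respectively |

Add $\omega(a)+\omega(b)$ to the score of $a,b$, where $\omega:\mathcal A\to(0,1/2)$ is injective. For small $\zeta>0$, the distances $1+\zeta\cdot\text{score}$ are realized by a perturbed regular simplex in $\mathbb R^D$, with $D=|\mathcal A|$. Each letter ranks the others strictly. A further small perturbation preserves these rankings and ensures that no two nonzero differences of letters are orthogonal.

The letter $q$ and all letters in $\mathsf S\cup\mathsf F$ rank $\mathsf G$ first, then $\mathsf S$, then $\mathsf F$. So a point of $\mathsf S\cup\mathsf F$ leaves the node of $q$ only as the landmark farther from $q$. A letter of $\mathsf G$ ranks $\mathsf S$ first, then the other groups, then $\mathsf F$, then its own group. Within each category, everyone ranks by $\omega$.

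Suppose an i.i.d. sample places the same expected number of examples, between $\beta$ and $2\beta$, on each letter. Below, "with high probability" means with probability as close to one as we wish, by the choice of parameters. With high probability, no letter is sampled twice and $q$ is not sampled. Also, each group, $\mathsf S$ and $\mathsf F$ then have close to their expected sizes, with labels in proportion close to $9:1$.

Let $t_1=1/(\varphi\sqrt g)$. With high probability the following hold.

- Every group has rung with a point of $\mathsf F$ by time $t_1$, since its total rate is of order $g\varphi$.
- The first such partner of each group has not rung earlier. This fails with probability $O(r/\sqrt g)$.
- No pair of type $\mathsf{GG}$ or $\mathsf{GS}$ has rung by time $t_1$, since $\varphi$ is large.

At the first ring of a group, its landmark stays with $q$ and the rest of the group leaves. Call that landmark the *survivor*. The ringing pair is uniform among the oppositely labeled pairs between the group and $\mathsf F$, and the two label patterns are almost equally numerous. So each survivor is negative with probability close to $1/2$, independently given the sample. With high probability, about half of the $r$ survivors are negative.

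Now consider the first ring between a survivor and $\mathsf S$. These clocks are independent of those that selected the survivors. Since about nine tenths of $\mathsf S$ is positive, the ringing survivor is *negative* with probability close to $0.9$. With high probability this ring occurs before $t_2=1/(\sigma\sqrt r)$. By time $t_2$, two survivors have rung together with probability $O(r^2/\sigma)$. The partner has rung with another point of $\mathsf S$ with probability $O(r^{-1/2})$.

So, with high probability, both members of this pair are still with $q$. Their split removes all other survivors. The remaining survivor is the nearest example to $q$ in its node, and it agrees with $q$ on all pairs from $\mathsf S\cup\mathsf F$. It therefore reaches the leaf of $q$, which is pure. Fix the parameters so that the tree outputs $-1$ at $q$ with probability at least $3/4$.

*(Part II) Repeating the configuration at small scales.* Put $X=\sum_{i\ge1}\theta^i\xi_i$, with independent letters and small $\theta>0$. At selected places $j_1<j_2<\cdots$, the letter is uniform on $\mathcal A$. Elsewhere it is uniform on two fixed letters.

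Choose $n_\ell$ large. Then insert two-letter places before $j_\ell$ until each possible word of length $j_\ell$ has expected count in $[\beta,2\beta]$ in a sample of the corresponding size $s$.

Suppose that two points $a,b$ of the support first differ at place $i$. The side taken by a point $z$ of the support is determined by $\langle z-(a+b)/2,\,a-b\rangle$. If $z$ first leaves their common prefix at a place $i'<i$, this equals
$$\theta^{i+i'}\big(\langle z_{i'}-a_{i'},\,a_i-b_i\rangle+O(\theta)\big).$$
Otherwise it equals
$$\theta^{2i}\big(\langle z_i-(a_i+b_i)/2,\,a_i-b_i\rangle+O(\theta)\big).$$
The leading inner products are nonzero by construction. For small $\theta$ they determine the sign.

Let $Q$ be the set of points sharing the first $j_\ell-1$ letters of the test point. By these formulas, a pair can cut $Q$ only if both its members lie in $Q$. If they do, and their letters at place $j_\ell$ differ, the pair acts on $Q$ as those letters act on $\mathcal A$. So the clock process restricted to $Q$ is the one analyzed in Part I.

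With probability $1/|\mathcal A|$, the test point has the letter $q$ at place $j_\ell$. Conditionally on this, $\mathbb EF(X)\le-1/2$, and so $\Pr[F(X)<0]\ge1/2$. Since $m\equiv0.8$, we get $\mathcal R(F)\ge0.4/|\mathcal A|$ for every $n=n_\ell$. □

### 3.3 Discussion

Both counterexamples rely on landmarks that remain in play after a split. RETIRE removes them at no extra cost in comparisons.

Our results concern binary labels and a single random pair per node. They do not cover the selection among several candidate pairs used in [5]. We have not determined the least dimension in Theorem 13, nor whether the logarithms in Theorem 6 can be removed.

## A Comparison with the model of Haghiri *et al*

Algorithm 1 of [4] continues to split a node whose labels all agree. Stopping there, as KEEP does, leaves the output of the tree unchanged. Requiring the landmarks to have distinct positions only excludes splits that send every example to the same child.

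We average the outputs of the trees, whereas [4] pools the examples in the leaves that are reached. For a single tree the two classifiers are identical. When pooled examples are counted with multiplicity, they are also identical for $k=1$ and nonatomic $\mu$. This covers Theorem 13 and the nonatomic case of Theorem 9.2.

Theorem 9.1 carries over to this pooling for every fixed $M$. On $\{m\ne0\}$, all $M$ trees agree with the Bayes rule with probability tending to one. In the supervised case of Theorem 12 with $s=n$, all leaves reached by the test point are purely negative at once, so the method of aggregation makes no difference.
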